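\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,braket,booktabs,xcolor}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Ue}{U_{\mathrm{ent}}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\post}{\mathrm{post}}
\newcommand{\Nb}{\mathcal{N}(n)}
\newcommand{\head}[1]{\par\smallskip\noindent\textbf{#1}}
\newcommand{\statebox}[1]{\par\medskip\noindent\fcolorbox{black}{black!5}{%
\parbox{\dimexpr\linewidth-2\fboxsep-2\fboxrule\relax}{#1}}\par\medskip}

\title{Interferometric Proof of the Placement Rule for\\ Gates and Entanglement in Quantum Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A parameterized quantum circuit with one layer of Pauli encodings computes a trigonometric polynomial, and the layout of its other gates decides which coefficients can be nonzero. Oh et al.\ proved a placement rule for such circuits. If Ising couplings between two layers of local rotations join the measured qubit to $d$ neighbours, then the frequencies $1,\dots,d+1$, and no higher ones, appear at almost every parameter setting. With $CZ$ couplings on both sides of the encoder, each can be produced alone with unit amplitude. Their proof sums two commutator series, expands the observable into Pauli strings, and obtains unit amplitude from a separate graph-state construction. We give a shorter proof of the full statement that needs none of these steps. Suitable local rotations turn the circuit into a Hadamard test with output $\re\bigl[e^{ix}\prod_{k\in K}(\cos^2\gamma_k+e^{ix}\sin^2\gamma_k)\bigr]$, where $K$ is any set of neighbours and $\gamma_k$ are the coupling angles. The leading coefficient of this product gives reachability, and the case $\gamma_k=\pi/2$ gives unit amplitude.
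\end{abstract}

\section{Introduction}
Parameterized quantum circuits (PQCs) are used in quantum machine learning as trainable models of functions. When the input enters through Pauli rotations, the model is a trigonometric polynomial of degree at most the number of encoding gates \citep{schuld}. A particular layout may use only part of this range, since some coefficients can vanish for all values of the trainable angles \citep{wiedmann}. A designer therefore needs a layout that provably contains the frequencies of the target. How short can such a proof be?

A layout and a proof were given by \citet{oh}. They couple the measured qubit to $d$ neighbours, surround the couplings by local rotations, and show that the reachable positive frequencies are exactly $1,\dots,d+1$. The upper bound is a light-cone argument. The work lies in two existence statements: every one of these frequencies occurs for arbitrary entangling angles, and every one occurs alone with amplitude $1$ for $CZ$ couplings. For the first, they propagate the readout backwards, expand it over all subsets of the neighbours, and isolate one Pauli string. For the second, they build a graph state and convert it to a GHZ state.

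We obtain both statements by following the state forwards at one convenient parameter setting. Up to local gates, the entangler is a product of one-qubit gates controlled by the measured qubit. The state therefore has only two branches, and each is a product state. If we apply the entangler before the encoder and undo it afterwards, the readout measures the overlap of the branches, which is a product of one-qubit overlaps. Starting the neighbours in eigenstates of the encoder makes each overlap a linear polynomial in $e^{ix}$, so the highest frequency can be read off directly.

The paper makes two contributions.
\head{(i) One identity for reachability and amplitude.} Lemma~\ref{lem:echo} gives the output of the circuit in closed form at an explicit setting, for all coupling angles. It replaces both existence arguments of \citet{oh}.
\head{(ii) A self-contained proof at full strength.} Theorem~\ref{thm:main} is their Corollary~1 in the sharper three-part form of their Appendix~D.6. We also rederive their bilinear formula for the coefficients (their Proposition~3) without commutators. We assume none of their results. The only result we quote is that the zeros of a nonzero analytic function have measure zero.

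\section{Prior Work}
\head{Fourier Analysis of Circuits.} \citet{schuld} derived the Fourier form by diagonalizing the encoder, and our Proposition~\ref{prop:planes} is their computation written in the operator basis of \citet{oh}. \citet{nemkov} and \citet{wiedmann} compute the coefficients of a given circuit by propagating Pauli strings. \citet{sulimov} bound the top coefficient by $2^{-m}$ for $m$ unentangled encoded qubits followed by any channel, and note that an entangled input reaches $1/2$. These works do not establish reachability for the layout considered here.

\head{The Placement Rule.} Theorem~\ref{thm:main} is due to \citet{oh}, and theirs is the only earlier proof we know. Three of its steps were already short: the passage from one parameter setting to almost all, the light-cone bound, and the bound for product states. We keep these arguments and write them out in full. Our simplification concerns the rest of the proof.

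\head{Interferometry and Spin Echoes.} Our tools are standard. Reading an overlap from a control qubit is the Hadamard test \citep[see][]{cleve}, which \citet{dorner} and \citet{mazzola} use to measure characteristic functions. Reversing an Ising coupling by a spin flip is the echo of \citet{hahn}. For $CZ$ couplings our setting is the GHZ sensing sequence of star-shaped spin registers \citep{jones,schaffry}. For general couplings, the closest precedent is the experiment of \citet{niknam}, which builds on multiple-quantum NMR \citep{baum}. They couple a central spin to its neighbours, rotate the neighbours, reverse the coupling and Fourier-transform the signal. Their neighbours start maximally mixed, and they analyze the signal through multi-spin operators. We start the neighbours in eigenstates of the rotation, which avoids that expansion, and use the resulting echo to prove the placement rule.

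\section{Interferometric Circuit Design}
\label{sec:design}
\head{Background.} We consider the $N$-qubit circuit $W_LS(x)W_R$ with encoder $S(x)=\prod_{j=1}^N e^{-ixX_j/2}$, a pure product input $\rho_0$ and a Hermitian readout $M$. With $\rho=W_R\rho_0W_R^\dagger$ and $O=W_L^\dagger MW_L$, its output is
\[
f(x)=\Tr\bigl(\rho\,S(x)^\dagger O\,S(x)\bigr)=\sum\nolimits_{\omega}c_\omega z^{\omega},\qquad z=e^{ix}.
\]
The \emph{amplitude} at a frequency $\omega\ge1$ is $2|c_\omega|$. A \emph{local layer} applies an arbitrary rotation to each qubit, with its own three Euler angles. We assume $W_R=VW_R^{\pre}$, where $W_R^{\pre}$ is a local layer. The blocks $V$ and $W_L$ are any products of fixed gates and Pauli rotations that share no angle with $W_R^{\pre}$. \emph{Almost every} setting means every setting outside a closed set of Lebesgue measure zero. Operators carry the inner product $\langle A,B\rangle=2^{-N}\Tr(A^\dagger B)$.

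\head{Fourier Series in the Eigenbasis of the Encoder.} Up to a global phase, each encoding gate fixes $\ket{+}$ and multiplies $\ket{-}$ by $z$. Put
\[
E^+=Z+iY=2\ket{-}\!\bra{+},\qquad E^-=Z-iY=2\ket{+}\!\bra{-}.
\]
A \emph{word} $E$ is a tensor product of $N$ factors from $\{I,X,E^+,E^-\}$. Its frequency $\omega(E)$ is the number of factors $E^+$ minus the number of factors $E^-$, and $m(E)$ is the sum of these two numbers. Each word of positive frequency labels one \emph{invariant plane} of \citet{oh}, spanned by $\mathcal X_E=E+E^\dagger$ and $\mathcal Y_E=-i(E-E^\dagger)$. We write their two projection vectors in $\mathbb R^2$ as complex numbers,
\[
a_E=\langle\rho,\mathcal X_E\rangle+i\langle\rho,\mathcal Y_E\rangle=2\langle\rho,E\rangle,\qquad
b_E=\langle O,\mathcal X_E\rangle+i\langle O,\mathcal Y_E\rangle=2\langle O,E\rangle .
\]
\statebox{
\begin{proposition}[\textbf{Plane Expansion}]
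\label{prop:planes}
The words form an orthogonal basis of operator space, with $\|E\|^2=2^{m(E)}$. Let $O_\omega$ be the orthogonal projection of $O$ onto the span of the words of frequency $\omega$. For every state $\rho$ and every Hermitian $O$, we have $\overline{c_\omega}=\Tr(\rho\,O_\omega)$ and
\begin{equation}
\label{eq:planes}
f(x)=\Tr(\rho\,O_0)+\sum_{\omega(E)>0}2^{\,N-m(E)-1}\re\bigl(\overline{a_E}\,z^{\omega(E)}\,b_E\bigr).
\end{equation}
\end{proposition}}
The real part in \eqref{eq:planes} is the dot product of $a_E$ with the rotation of $b_E$ by the angle $\omega(E)x$, so this is the bilinear formula of \citet{oh}.\footnote{Appendix~\ref{app:planes} proves Proposition~\ref{prop:planes}.}

\head{Entanglement as a Hadamard Test.} Let the measured qubit $n$ have a set $\Nb$ of $d\ge0$ neighbours in the interaction graph. The layout of \citet{oh} has readout $M=Z_n$ and
\begin{equation}
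\label{eq:layout}
W_L=W_L^{\post}\Ue W_L^{\pre},\qquad W_R=W_R^{\post}\Ue W_R^{\pre},\qquad
\Ue=\prod_{k\in\Nb}e^{-i\gamma_kZ_nZ_k/2},
\end{equation}
where the four blocks marked pre and post are local layers.
\statebox{
\begin{lemma}[\textbf{Echo Identity}]
\label{lem:echo}
For any angles $\gamma_k$ and any $K\subseteq\Nb$, the local layers in \eqref{eq:layout} can be set so that
\begin{equation}
\label{eq:echo}
f(x)=\re\Bigl[z\prod_{k\in K}\bigl(\cos^2\gamma_k+z\sin^2\gamma_k\bigr)\Bigr]\qquad\text{for all }x.
\end{equation}
\end{lemma}}
At this setting the circuit runs in three stages.\footnote{Appendix~\ref{app:echo} lists the four layers and proves Lemma~\ref{lem:echo}.}
\begin{enumerate}
\item \textbf{Split.} Qubit $n$ and the qubits of $K$ start in $\ket{+}$. In the branch where $n$ is $\ket{1}$, the first entangler flips each $k\in K$ to $\ket{-}$ with probability $\sin^2\gamma_k$. The other branch is unchanged.
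\item \textbf{Count.} The encoder multiplies the $\ket{1}$ branch by $z$, and by one more $z$ for each flip.
\item \textbf{Recombine.} The second entangler inverts the first, and the readout returns the real part of the overlap of the branches.
\end{enumerate}
Thus $f(x)$ is the mean of $\cos((1+J)x)$, where $J$ counts independent flips. The placement rule follows because all the flips occur together with positive probability, and with certainty for $CZ$ couplings.\footnote{Appendix~\ref{app:main} proves Theorem~\ref{thm:main}. Appendix~\ref{app:scope} treats other Pauli axes and several inputs.}
\statebox{
\begin{theorem}[\textbf{Placement Rule of Oh et al.}]
\label{thm:main}
Let $\omega\ge1$ be an integer.

\textbf{(i)} If $b_E\ne0$ for some word of frequency $\omega$ at some parameter setting, then $c_\omega\ne0$ at almost every setting. Otherwise $c_\omega\equiv0$.

\textbf{(ii)} Let $M=Z_n$ and let $W_L$ be as in \eqref{eq:layout}, with every $\sin\gamma_k\ne0$. Then the first case of (i) holds for every $\omega\le d+1$, and $c_\omega\equiv0$ for every $\omega>d+1$.

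\textbf{(iii)} In the setting of (ii), only one plane contributes to $c_{d+1}$, and the amplitude at $d+1$ is at most $2^{-d}$ whenever $\rho$ is a product state. If every $|\gamma_k|=\pi/2$ and $W_R$ is also as in \eqref{eq:layout}, then for each $\omega\le d+1$ some setting gives $f(x)=\cos(\omega x)$.
\end{theorem}}

\head{Design procedure.} To activate a frequency $\omega$, measure a qubit with at least $\omega-1$ neighbours, take any $\omega-1$ of them as $K$, and use the setting of Lemma~\ref{lem:echo}. The amplitude at $\omega$ is then $\prod_{k\in K}\sin^2\gamma_k$, and all higher frequencies vanish.

\section{Comparison of the Proofs}
Table~\ref{tab:compare} sets the two proofs side by side. The first row is a routine saving. The main saving is in the next three rows. The original proof computes the observable and then looks for a plane that it meets. We never compute the observable, because a frequency that is visible in $f$ already forces some $b_E$ to be nonzero. Our setting is also the same for even and odd $d$, for $d=0$, and for all coupling angles.

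\begin{table}[ht]
\centering\small
\caption{Steps of the two proofs. Labels in parentheses refer to the appendices of \citet{oh}.}
\label{tab:compare}
\smallskip
\begin{tabular}{p{0.19\linewidth}p{0.43\linewidth}p{0.28\linewidth}}
\toprule
\textbf{Step} & \textbf{Original proof} & \textbf{This proof}\\
\midrule
Encoder & Nested commutators summed to sines and cosines (D.1--D.4) & Diagonal in the basis $\ket{\pm}$\\[2pt]
Entangler & Second commutator series, with an operator-valued angle (D.5) & A controlled product gate\\[2pt]
Reachability & Expansion over $2^d$ subsets, split by parity, and isolation of one string (E.3, D.6) & Leading coefficient of \eqref{eq:echo}\\[2pt]
Unit amplitude & Separate choice of observable and conversion of a graph state (D.6) & $\cos\gamma_k=0$ in \eqref{eq:echo}\\[2pt]
Part (i), upper bounds & Product states span, zero sets are null, the observable is local (D.6) & Same arguments\\
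\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
We have reproved the placement rule of \citet{oh} by running their circuit as an interferometer. At one explicit setting, the amplitudes of the output are the probabilities of a sum of independent coin flips, with one coin for each chosen neighbour. This accounts both for the reachability of all frequencies up to $d+1$ and for the unit amplitude of $CZ$ couplings.

\section*{Reproducibility statement}
Appendix~\ref{app:proofs} contains the whole proof. No step relies on numerical computation, and we report no experiments.

\begin{thebibliography}{99}
\small
\bibitem[Baum et~al.(1985)]{baum} J.~Baum, M.~Munowitz, A.~N. Garroway and A.~Pines. Multiple-quantum dynamics in solid state NMR. \emph{J. Chem. Phys.} 83:2015--2025, 1985.

\bibitem[Cleve et~al.(1998)]{cleve} R.~Cleve, A.~Ekert, C.~Macchiavello and M.~Mosca. Quantum algorithms revisited. \emph{Proc. R. Soc. Lond. A} 454:339--354, 1998.

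\bibitem[Dorner et~al.(2013)]{dorner} R.~Dorner, S.~R. Clark, L.~Heaney, R.~Fazio, J.~Goold and V.~Vedral. Extracting quantum work statistics and fluctuation theorems by single qubit interferometry. arXiv:1301.7021, 2013.

\bibitem[Hahn(1950)]{hahn} E.~L. Hahn. Spin echoes. \emph{Phys. Rev.} 80:580--594, 1950.

\bibitem[Jones et~al.(2009)]{jones} J.~A. Jones, S.~D. Karlen, J.~Fitzsimons, A.~Ardavan, S.~C. Benjamin, G.~A.~D. Briggs and J.~J.~L. Morton. Magnetic field sensing beyond the standard quantum limit using 10-spin NOON states. \emph{Science} 324:1166--1168, 2009. arXiv:0811.4350.

\bibitem[Mazzola et~al.(2013)]{mazzola} L.~Mazzola, G.~De~Chiara and M.~Paternostro. Measuring the characteristic function of the work distribution. arXiv:1301.7030, 2013.

\bibitem[Mityagin(2020)]{mityagin} B.~S. Mityagin. The zero set of a real analytic function. \emph{Math. Notes} 107:529--530, 2020. arXiv:1512.07276.

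\bibitem[Nemkov et~al.(2023)]{nemkov} N.~A. Nemkov, E.~O. Kiktenko and A.~K. Fedorov. Fourier expansion in variational quantum algorithms. \emph{Phys. Rev. A} 108:032406, 2023.

\bibitem[Niknam et~al.(2018)]{niknam} M.~Niknam, L.~F. Santos and D.~G. Cory. Sensitivity of quantum information to environment perturbations measured with the out-of-time-order correlation function. arXiv:1808.04375, 2018.

\bibitem[Oh et~al.(2026)]{oh} S.~Oh, C.~Im, D.~Kim, S.~Park, V.~Aggarwal, M.~Heidari and J.~Kim. Fourier-geometric circuit design for gate and entanglement placement in quantum neural networks. arXiv:2609.35489, 2026.

\bibitem[Schaffry et~al.(2010)]{schaffry} M.~Schaffry, E.~M. Gauger, J.~J.~L. Morton, J.~Fitzsimons, S.~C. Benjamin and B.~W. Lovett. Quantum metrology with molecular ensembles. \emph{Phys. Rev. A} 82:042114, 2010. arXiv:1007.2491.

\bibitem[Schuld et~al.(2021)]{schuld} M.~Schuld, R.~Sweke and J.~J. Meyer. Effect of data encoding on the expressive power of variational quantum-machine-learning models. \emph{Phys. Rev. A} 103:032430, 2021. arXiv:2008.08605.

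\bibitem[Sulimov and Lehmann(2026)]{sulimov} P.~Sulimov and C.~Lehmann. Hidden selection rules and amplitude ceilings in quantum Fourier models. arXiv:2611.01314, 2026.

\bibitem[Wiedmann et~al.(2024)]{wiedmann} M.~Wiedmann, M.~Periyasamy and D.~D. Scherer. Fourier analysis of variational quantum circuits for supervised learning. arXiv:2411.03450, 2024.
\end{thebibliography}

\appendix
\section{Proofs of the Proposition, Lemma and Theorem}
\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:planes} (Plane Expansion)}
\label{app:planes}
\begin{proof}
In the basis $\ket{\pm}$, the operators $I$ and $X$ are $\operatorname{diag}(1,\pm1)$, and $E^\pm$ are twice the off-diagonal matrix units. The four are therefore orthogonal, with squared norms $1,1,2,2$. The encoding gate is $\operatorname{diag}(1,z)$ up to a phase, so conjugation by it fixes $I$ and $X$ and multiplies $E^\pm$ by $z^{\mp1}$. Taking tensor products gives the orthogonal basis of words, with $S(x)^\dagger E\,S(x)=z^{-\omega(E)}E$. Hence
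\begin{equation}
\label{eq:expand}
f(x)=\sum_\omega z^{-\omega}\Tr(\rho\,O_\omega),\qquad O_\omega=\sum_{\omega(E)=\omega}2^{-m(E)}\langle E,O\rangle\,E .
\end{equation}
Since $f$ is real, $\overline{c_\omega}=c_{-\omega}=\Tr(\rho\,O_\omega)$. A word $E$ of positive frequency contributes $2^{N-m(E)-2}a_E\overline{b_E}\,z^{-\omega(E)}$ to $f$, and the word $E^\dagger$ contributes the complex conjugate. Adding the two gives \eqref{eq:planes}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:echo} (Echo Identity)}
\label{app:echo}
\begin{proof}
\textbf{Step 1 (the setting).} Write qubit $n$ first, and put $B=\prod_{k\in\Nb}e^{i\gamma_kZ_k/2}$ and $D=B^2$. Then $\Ue=\ket{0}\!\bra{0}\otimes B^\dagger+\ket{1}\!\bra{1}\otimes B$. So $C=B\Ue$ is the gate $D$ controlled by qubit $n$, and $C^\dagger=X_n\Ue X_nB^\dagger$.

Let $\ket{\phi}$ be the state of the other $N-1$ qubits that is $\ket{+}$ on $K$ and $\ket{0}$ elsewhere. Let $H_j$ be the Hadamard gate on qubit $j$ and $A=\prod_{j\notin K}H_j$, which includes $H_n$. Choose $W_R^{\pre}$ to prepare $\ket{+}\ket{\phi}$, and set
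\[
W_R^{\post}=AB,\qquad W_L^{\pre}=X_nB^\dagger A,\qquad W_L^{\post}=H_nX_n .
\]
Since $H_nZ_nH_n=X_n$, the output $f(x)$ is the expectation of $X_n$ in the state $C^\dagger\,AS(x)A\,C\ket{+}\ket{\phi}$.

\textbf{Step 2 (the overlap).} Up to a global phase, $AS(x)A=(\ket{0}\!\bra{0}+z\ket{1}\!\bra{1})\otimes T$. Here $T$ is a product of one-qubit gates, each of which fixes its factor of $\ket{\phi}$ and multiplies the orthogonal state by $z$. The state above is therefore
\[
\tfrac1{\sqrt2}\bigl(\ket{0}\ket{\phi}+z\ket{1}D^\dagger TD\ket{\phi}\bigr),
\qquad\text{so}\qquad
f(x)=\re\bigl[z\bra{\phi}D^\dagger TD\ket{\phi}\bigr].
\]
The matrix element is a product over qubits. Outside $K$, the gate $D$ changes $\ket{0}$ at most by a phase, and the factor is $1$. On $k\in K$, it sends $\ket{+}$ to $\cos\gamma_k\ket{+}+i\sin\gamma_k\ket{-}$, and the factor is $\cos^2\gamma_k+z\sin^2\gamma_k$.
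\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} (Placement Rule)}
\label{app:main}
We use the following standard fact: if a real-analytic function on $\mathbb R^p$ is not identically zero, then its zero set has Lebesgue measure zero \citep{mityagin}.

\head{Proof of (i).} By \eqref{eq:expand}, $O_\omega\ne0$ exactly when $b_E\neq0$ for some word of frequency $\omega$. If this happens at no setting, then $c_\omega\equiv0$. Otherwise fix all angles outside $W_R^{\pre}$ so that $O_\omega\ne0$. Varying $W_R^{\pre}$ gives $\rho=V\sigma V^\dagger$ for every pure product state $\sigma$. These states span operator space, because the pure states of one qubit span the $2\times2$ matrices. So one of them has $\Tr(\rho\,O_\omega)\ne0$. The real-analytic function $|c_\omega|^2$ of all the angles is thus not identically zero, and its zero set is closed and null.

\head{Proof of (ii).} Let $\omega\le d+1$ and choose $|K|=\omega-1$ in Lemma~\ref{lem:echo}. The bracket in \eqref{eq:echo} is a polynomial in $z$ of degree $\omega$, so
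\[
c_\omega=\tfrac12\prod\nolimits_{k\in K}\sin^2\gamma_k\ne0 .
\]
By \eqref{eq:planes}, some word of frequency $\omega$ has $b_E\ne0$. This is a property of the chosen $W_L$ alone, so the first case of (i) holds whatever the block $V$ is.

For the upper bound, let $\Lambda=\{n\}\cup\Nb$. Local layers preserve the support of an operator and $\Ue$ acts only on $\Lambda$, so $O=O_\Lambda\otimes I$ with $O_\Lambda$ unitary. As $X$ and $E^\pm$ are traceless, $b_E=0$ unless all factors of $E$ outside $\Lambda$ are $I$. Such a word has frequency at most $|\Lambda|=d+1$.

\head{Proof of (iii).} The only such word of frequency $d+1$ is $E_\star=(E^+)^{\otimes\Lambda}\otimes I$, so only its plane contributes, and
\[
2|c_{d+1}|=2^{-d}\,|\langle E_\star,O\rangle|\,|\Tr(\rho E_\star)| .
\]
The number $\langle E_\star,O\rangle=\bra{-}^{\otimes\Lambda}O_\Lambda\ket{+}^{\otimes\Lambda}$ is an entry of a unitary matrix and has modulus at most $1$. For a product state, $\Tr(\rho E_\star)=\prod_{j\in\Lambda}\bigl(\Tr\rho_jZ+i\Tr\rho_jY\bigr)$ also has modulus at most $1$, because Bloch vectors have length at most $1$. This gives the bound $2^{-d}$.

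Finally, if every $|\gamma_k|=\pi/2$, then \eqref{eq:echo} with $|K|=\omega-1$ reads $f(x)=\re z^\omega=\cos(\omega x)$. \qed

\section{Scope of the Results}
\label{app:scope}
\citet{oh} accompany the rule with some extensions, which we recover here. They are not used above.

\head{Other Pauli axes.} Suppose each qubit is encoded along its own Pauli axis, the readout is any Pauli operator on $n$, and the couplings are $e^{-i\gamma_kP_nQ_k/2}$ for Pauli operators $P_n$ and $Q_k$, with $P_n$ common to all of them. The encoder, readout and entangler are then conjugate to ours by one-qubit gates, which the neighbouring blocks absorb. Theorem~\ref{thm:main} holds with the words conjugated accordingly. A star of $CZ$ gates equals $\Ue$ at $\gamma_k=\pi/2$ up to one-qubit gates, so it is covered too.

\head{Necessity.} If $W_L^{\post}$ is removed, $\Ue$ commutes with the readout, $O$ acts on one qubit, and no frequency above $1$ survives. If $\sin\gamma_k=0$, that coupling is a multiple of $I$ or $Z_nZ_k$, and a local layer absorbs it. For arbitrary angles the highest reachable frequency is therefore $1+\#\{k:\sin\gamma_k\ne0\}$.

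\head{Several inputs.} Let inputs $x_1,\dots,x_s$ be encoded on the parts $V_1,\dots,V_s$ of a partition of the qubits. A word now has a frequency vector, counted on each part separately. Equation \eqref{eq:expand} and the proof of (i) are unchanged, with the condition $b_E\neq0$ read as $\langle E,O\rangle\ne0$. Under the hypotheses of (ii), the reachable vectors are exactly the integer vectors with $|\omega_\alpha|\le|\Lambda\cap V_\alpha|$ for all $\alpha$.

Indeed, the support of $O$ excludes all other vectors. Each vector in this range is the frequency of a word $E$ with factors from $\{X,E^+,E^-\}$ on $\Lambda$ and $I$ elsewhere. The matrix $E^+=ZE^-Z=Z+iY$ is a linear combination of unitary conjugates of any one of these three factors. So $E_\star$ is a linear combination of operators $RER^\dagger$ with $R$ a local layer. By (ii) at $\omega=d+1$, some setting has $\langle E_\star,O\rangle\ne0$, and then $\langle E,R^\dagger OR\rangle\ne0$ for one such $R$. Absorbing $R$ into $W_L^{\pre}$ proves the claim.

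\section{Limitations}
We simplify the proof of an existing theorem and keep its hypotheses, in particular a single encoding layer and a single star of couplings in $W_L$. Lemma~\ref{lem:echo} describes special settings, and we do not claim that they maximize the amplitude when $|\sin\gamma_k|<1$. The Pauli expansion of \citet{oh} describes the observable at every setting, which is more information than the theorem needs and more than our proof provides.

\end{document}
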